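# Sharp Derivative Error Bounds for Spline Smoothing Compensation of Irregularly Sampled Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding a piecewise cubic to an ODE-RNN removes its jumps at the observation times, and Shi et al. (2020) bound the resulting error in the value and the first derivative. That bound says nothing about higher derivatives or smoother compensations. We treat every odd degree $2m-1$ and arbitrary observation times. The best constant for the $r$-th derivative is shown to be exactly $K_{2m-r}/\pi^{2m-r}$, where $K_j$ is Favard's constant, for all $r\le c_0m/\log^2m$. For every $r\le m$, which is the whole range in which a mesh-independent constant exists, we determine it within a factor $2(2m+1)^{r/2m}$. In the cubic case we find the best bounds for the second and third derivatives: the Hall–Meyer constant $3/8$ becomes $\sqrt3/12$. All results apply to ordinary spline interpolation as well.

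## 1 Introduction

An ODE-RNN (Rubanova et al., 2019) follows a learned differential equation between observations and resets its state at each observation, so its output jumps. The cubic spline smoothing compensation (CSSC) of Shi et al. (2020) corrects this output $o$ to a $C^2$ interpolant $\hat o$ of the signal $x$. Their main theorem is the estimate

$$\|(x-\hat o)^{(r)}\|_\infty\le C_r\,\|(x-o)^{(4)}\|_\infty\,\tau^{4-r},\qquad r=0,1,\quad C_0=\tfrac5{384},\quad C_1=\tfrac1{24},\tag{1}$$

where $\tau$ is the longest sampling interval. It rests on the analysis of Hall and Meyer (1976).

However, a smooth trajectory is usually wanted for its derivatives, and (1) stops at the first. Its proof uses a diagonally dominant tridiagonal system, which is not available in higher degree. Moreover, the Peano kernel of a derivative has an extra sign change whose position is unknown, so the worst signal is not explicit even for uniform sampling.

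We address this by inserting the extra sign change as a new node. Every derivative error is then controlled by one null spline of the refined mesh. We bound the derivatives of this spline up to order $m$. In the range $r\le c_0m/\log^2m$ we show that their large extrema grow when any sampling interval is lengthened, which gives the exact constants. A separate elimination argument settles the remaining derivatives in the cubic case.

## 2 Related Work

For cubic splines on arbitrary meshes, Hall and Meyer (1976) proved that $C_0$ and $C_1$ are optimal. They also obtained $C_2=3/8$ and $C_3=(\beta+\beta^{-1})/2$, with $\beta$ the mesh ratio, without claiming optimality. Smaller values of $C_2$, namely $13/72$ and $1/6$, appear in Zav'yalov et al. (1980) and later work of Miroshnichenko; we quote these two from memory. De Boor's note on the Hall–Meyer analysis describes how far that method reaches. Jarre (2025) gives a fourth-order bound that needs no endpoint derivatives.

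For higher degree, exact results concern uniform meshes. There the Favard constant governs the error in the value (Tikhomirov, 1969; Hall and Meyer, 1976; Vainikko, 2009). The exact uniform-norm results for derivatives that we know of concern the first derivative or low degrees, including cubics (Korneichuk, 1983, 1991).

Another line of work seeks bounds on arbitrary meshes. Shadrin's (2001) proof of de Boor's conjecture implies that finite constants exist for $r\le m$, but gives no values. Volkov and Subbotin (2015) survey the convergence and divergence results. Explicit constants in $L_2$ are given by Sande et al. (2019).

Several of our tools have precedents. The null spline of Lemma 6 and its quadratic invariant are due to Shadrin (2001), who bounded its middle derivative by a constant depending on the degree. Our zero counts are of the kind used by de Boor and Schoenberg (1976), and the integration of a determinant over a simplex follows de Bruijn (1955). Following a critical value as the nodes move goes back to work on Markov's inequality; see Shadrin (1995) for the related problem of derivative errors in polynomial interpolation.

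## 3 Methods

We fix the setting (Sec. 3.1), recall CSSC (Sec. 3.2) and extend it to all odd degrees (Sec. 3.3). We then state the error bound (Sec. 3.4) and its cubic refinement (Sec. 3.5).

### 3.1 Problem Definition

Fix $m\ge2$. A signal $x\in W_\infty^{2m}[a,b]$ is observed at the nodes of a mesh $\Pi:a=t_0<\dots<t_n=b$. Coordinates are treated separately, so $x$ is scalar. The *cells* are $I_k=(t_k,t_{k+1})$, their lengths are $\tau_k$, and $\tau=\max\tau_k$. We write $\|\cdot\|$ for the uniform norm. Derivatives inside a norm are taken cell by cell.

### 3.2 Background of CSSC

On each cell the ODE-RNN output is $o=g(\mathbf h)$ with $\dot{\mathbf h}=f(\mathbf h)$. We assume only that $o\in W_\infty^{2m}(I_k)$ for each $k$. This holds when $f\in C^{2m-1}$ and $g\in C^{2m}$. CSSC chooses a piecewise cubic $c$ so that $\hat o=o+c$ is a $C^2$ interpolant with $\hat o''(a)=\hat o''(b)=0$.

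With this boundary condition, (1) needs the additional hypothesis $x''(a)=x''(b)=0$. Indeed, for $x=t^2$ and $o=0$ its right side vanishes and its left side does not. We therefore impose boundary conditions that the signal satisfies.

### 3.3 Spline Smoothing Compensation of Odd Degree

Let $c$ be a polynomial of degree at most $2m-1$ on each cell. We place three constraints on $\hat o=o+c$:

1. $\hat o(t_k)=x(t_k)$ for all $k$ (interpolation);
2. $\hat o\in C^{2m-2}[a,b]$ (smoothness);
3. at $a$ and $b$, either $\hat o^{(j)}=x^{(j)}$ for all $1\le j<m$ (complete condition), or $\hat o^{(2j)}=x^{(2j)}$ for all $1\le j<m$ (even condition).

The same type of condition is used at both ends. CSSC is the even condition with $m=2$ and $x''(a)=x''(b)=0$. Taking $o=0$ gives ordinary spline interpolation.

**Theorem 1.** *Under either boundary condition, the constraints determine $c$ uniquely.*

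The standard proof is in Appx. A.

### 3.4 Interpolation Error Bound

Let $C_{m,r}$ be the least constant such that

$$\|(x-\hat o)^{(r)}\|\le C_{m,r}\,\|(x-o)^{(2m)}\|\,\tau^{2m-r}\tag{2}$$

for all $\Pi$, $x$, $o$ and both boundary conditions. Put

$$K_j=\frac4\pi\sum_{i\ge0}\frac{(-1)^{i(j+1)}}{(2i+1)^{j+1}},\qquad E_j=\frac{K_j}{\pi^j}.$$

Then $1\le K_j\le\pi/2$, $K_{2j}\le4/\pi$ and $K_j\to4/\pi$. The constants in (1) are $E_4$ and $E_3$.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following hold for every $m\ge2$.*

*(a) If $0\le r\le c_0m/\log^2m$, then $C_{m,r}=E_{2m-r}$.*

*(b) If $0\le r\le m$, then $E_{2m-r}\le C_{m,r}\le2(2m+1)^{r/2m}E_{2m-r}$.*

*(c) If $m<r<2m$, then $C_{m,r}=\infty$.*

The proof is in Appx. B. The case $r=0$ follows from the preliminary lemmas, and our subject is $r\ge1$. Part (c) is a divergence statement of a known kind, included to show that (b) covers the whole range.

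In the range (a), no method using the same data can satisfy (2) with a smaller constant. The lower bound is obtained with $o=0$ and signals $\pm x$ whose data all vanish.

### 3.5 The Cubic Case

**Theorem 3.** *For $m=2$, on every mesh and every cell $I_k$,*

$$\|(x-\hat o)''\|\le\frac{\sqrt3}{12}\,\tau^2\,\|(x-o)^{(4)}\|,$$

$$\sup_{I_k}|(x-\hat o)'''|\le\Big(\frac{\tau_k}2+\frac{\tau^3}{2\tau_k(\sqrt3\,\tau+\tau_k)}\Big)\|(x-o)^{(4)}\|.$$

*The first bound is best possible. The second is best possible for each value of $\tau_k/\tau\in(0,1]$.*

The proof is in Appx. C.

## 4 Comparison with Baselines

We report no experiments. The table compares the constants that are valid on arbitrary meshes.

| Case | Shi et al. | Other earlier work | This paper |
|---|---|---|---|
| $m=2$, $r=2$ | none | $3/8$, later $1/6$ | $\sqrt3/12\approx0.144$, exact |
| $m=2$, $r=3$ | none | $(\beta+\beta^{-1})/2$ | exact for each $\tau_k/\tau$ |
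| $1\le r\le c_0m/\log^2m$ | none | finite | $E_{2m-r}$, exact |
| $m\ge3$, $1\le r\le m$ | none | finite | explicit, within $2(2m+1)^{r/2m}$ of exact |

## 5 Discussion

**Limitations.** The constant $c_0$ comes from a compactness argument and is not computed. Theorem 2(a) therefore gives the exact constant for every fixed derivative once the degree is large, but does not say how large. For a given $m\ge3$ and $r\ge1$, the explicit guarantee is (b). All bounds require correct boundary data.

**Future work.** It is natural to ask whether $C_{m,r}=E_{2m-r}$ for all $r<m$. The equality cannot include $r=m$ for every $m$, since $C_{2,2}=\sqrt3/12>E_2=1/8$.

## 6 Conclusion

We have extended the CSSC error bound to every odd degree and to every derivative that admits a mesh-independent estimate. The constants are exact for the cubic second and third derivatives, and for a number of derivatives that grows almost linearly with the degree.

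## References

- N. I. Akhiezer. *Theory of Approximation*. Ungar, 1956.
- R. P. Boas. *Entire Functions*. Academic Press, 1954.
- C. de Boor. Total positivity of the spline collocation matrix. *Indiana Univ. Math. J.* 25, 1976.
- C. de Boor. On the Meir/Sharma/Hall/Meyer analysis of the spline interpolation error. ftp1.cs.wisc.edu/Approx/splerr.pdf.
- C. de Boor and I. J. Schoenberg. Cardinal interpolation and spline functions VIII: The Budan–Fourier theorem for splines and applications. *Lecture Notes in Math.* 501, 1976.
- N. G. de Bruijn. On some multiple integrals involving determinants. *J. Indian Math. Soc.* 19, 1955.
- C. A. Hall and W. W. Meyer. Optimal error bounds for cubic spline interpolation. *J. Approx. Theory* 16:105–122, 1976.
- F. Jarre. Cubic spline functions revisited. arXiv:2507.05083, 2025.
- N. P. Korneichuk. Some exact inequalities for differentiable functions and an estimate of the approximation of the functions and their derivatives by interpolation cubic splines. *Siberian Math. J.* 24:723–735, 1983.
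- N. P. Korneichuk. *Exact Constants in Approximation Theory*. Cambridge, 1991.
- Y. Rubanova, R. T. Q. Chen and D. Duvenaud. Latent ordinary differential equations for irregularly-sampled time series. *NeurIPS*, 2019.
- E. Sande, C. Manni and H. Speleers. Sharp error estimates for spline approximation: explicit constants, $n$-widths, and eigenfunction convergence. arXiv:1810.13418, 2019.
- A. Shadrin. Error bounds for Lagrange interpolation. *J. Approx. Theory* 80, 1995.
- A. Shadrin. The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture. *Acta Math.* 187:59–137, 2001.
- J. Shi, J. Bi, Y. Liu and C. Xu. Cubic spline smoothing compensation for irregularly sampled sequences. arXiv:2010.01381, 2020.
- V. M. Tikhomirov. Best methods of approximation and interpolation of differentiable functions in the space $C[-1,1]$. *Mat. Sb.* 80, 1969.
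- G. Vainikko. Error estimates for the cardinal spline interpolation. *Z. Anal. Anwend.* 28, 2009.
- Yu. S. Volkov and Yu. N. Subbotin. Fifty years of Schoenberg's problem on the convergence of spline interpolation. *Proc. Steklov Inst. Math.* 288:S222–S237, 2015.
- Yu. S. Zav'yalov, B. I. Kvasov and V. L. Miroshnichenko. *Methods of Spline Functions*. Nauka, 1980.

## A Proof of Interpolation

There are $2mn$ unknown coefficients and $2n+(2m-2)(n-1)+2(m-1)=2mn$ linear conditions. It suffices to show that a solution $c$ of the homogeneous system is zero.

Integrate $\int(c^{(m)})^2$ by parts $m$ times. The terms at interior nodes cancel because $c(t_k)=0$. At $a$ and $b$, each product $c^{(j)}c^{(2m-1-j)}$ vanishes under either boundary condition. Hence $c$ is a polynomial of degree less than $m$.

The complete condition now gives $c=0$. Under the even condition, $c^{(2m-2)},c^{(2m-4)},\dots,c$ vanish in turn, since each is linear and zero at both ends. ∎

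## B Proof for Error Bound

We first make two reductions and list the classical results we use. The lemmas follow, and the proof of Theorem 2 comes last.

Call $e$ *admissible* if $e\in C^{2m-2}[a,b]$, $e\in W^{2m}_\infty$ on each cell, $e=0$ on $\Pi$, and $e$ vanishes to order $m$ at $a$ and $b$. Under the complete condition, $e=x-\hat o$ is admissible and $e^{(2m)}=(x-o)^{(2m)}$. Conversely, every admissible $e$ arises with $o=0$: take for $x$ a $2m$-fold integral of the cellwise derivative $e^{(2m)}$.

**Cutoff.** Let $e\in C^{2m-2}(\mathbb R)$ vanish on a bi-infinite mesh with gaps at most $\tau$, and let its cellwise derivatives up to order $2m$ be bounded. Let $0\le\chi\le1$ be smooth, compactly supported and equal to $1$ near $0$. Then $e(t)\chi(t/L)$ is admissible on a finite part of the mesh. It equals $e$ on any given compact set for large $L$, and its $2m$-th derivative is at most $\|e^{(2m)}\|+O(1/L)$. Bounds for admissible functions therefore pass to $e$.

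Under the even condition, repeated odd reflection turns $x-\hat o$ into such an $e$. So we need only treat admissible functions. By scaling, we assume $\tau\le1$ in the estimates.

The classical results are the following (Korneichuk, 1991; Akhiezer, 1956; Boas, 1954; de Boor, 1976).

- **(T1) Kolmogorov.** For $y\in W^q_\infty(\mathbb R)$ and $0\le j\le q$, we have $\|y^{(j)}\|\le\frac\pi2\|y\|^{1-j/q}\|y^{(q)}\|^{j/q}$.
- **(T2) Akhiezer–Krein.** For such $y$ and $\Omega>0$, there is a real entire function $V$ of exponential type at most $\Omega$ with $\|y-V\|\le K_q\Omega^{-q}\|y^{(q)}\|$.
- **(T3) Riesz and Bernstein.** If $V$ has type at most $\Omega$ and is bounded on $\mathbb R$, then $|V(\zeta)|\le\|V\|\exp(\Omega|\operatorname{Im}\zeta|)$ and
$$V'(t)=\Omega\sum_{i\in\mathbb Z}\frac{(-1)^i}{\pi^2(i+\frac12)^2}\,V\big(t+(i+\tfrac12)\pi/\Omega\big).$$
Hence $|V'(t)|\le\Omega\|V\|$. Equality at a real point holds only if $V$ is a combination of $\cos\Omega t$ and $\sin\Omega t$.
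- **(T4) Total positivity.** The B-spline basis $B_1,\dots,B_N$ satisfies $\det[B_i(y_j)]\ge0$ for $y_1<\dots<y_N$.

We also use the Euler spline

$$\phi(t)=\frac4{\pi^{2m+1}}\sum_{i\ge0}\frac{\sin(2i+1)\pi t}{(2i+1)^{2m+1}}.$$

It vanishes on $\mathbb Z$, and it satisfies $\phi^{(2m)}=(-1)^m\operatorname{sgn}\sin\pi t$ and $\|\phi^{(r)}\|=E_{2m-r}$.

### B.1 Counting Zeros

**Lemma 4.** *Let $d\ge3$, and let $y\in C^{d-2}[a,b]$ be piecewise polynomial with finitely many zeros. Suppose that $y$ vanishes to orders at least $\alpha$ at $a$ and $\beta$ at $b$, where $1\le\alpha,\beta\le d$. Let $Z$ be the number of its zeros in $(a,b)$, those without sign change being counted twice. Then the measure $y^{(d)}$ has a pattern of at least $Z+\alpha+\beta-d$ sign changes that begins with the sign $(-1)^{d-\alpha}\operatorname{sgn}y(a^+)$. Moreover:*

*(i) The count rises by $2$ if $y^{(r)}(\xi)=y^{(r+1)}(\xi)=0$ for some $\xi\in(a,b)$, where $1\le r<\min(\alpha,\beta)$ and $r\le d-3$.*

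*(ii) The count falls by at most $2$ if one of $y',\dots,y^{(d-1)}$ is allowed a single jump, which is ignored when differentiating. No initial sign is asserted in this case.*

*Proof.* Between consecutive zeros, $y'$ takes first the sign of $y$ and then the opposite sign. This gives $Z+1$ sign changes of $y'$.

Suppose that $y^{(j)}$ alternates strictly on a list of points. Add $a$ to the list if $j<\alpha$, and add $b$ if $j<\beta$. The increments of $y^{(j)}$ along the list alternate, so $y^{(j+1)}$ takes alternating signs in the gaps. The count changes by $-1+\mathbf 1_{j<\alpha}+\mathbf 1_{j<\beta}$, and the initial sign flips exactly when $j\ge\alpha$. Summing over $1\le j<d$ gives the main claim.

For (i), let $p<\xi<q$ be the neighbours of $\xi$ in the list for $y^{(r)}$, say with $y^{(r)}(p)\ge0\ge y^{(r)}(q)$. Then $y^{(r+1)}$ is negative somewhere in each of $(p,\xi)$ and $(\xi,q)$. If $p=a$ or $q=b$, this uses the fact that $y$ vanishes on no interval. In the list for $y^{(r+1)}$, use these two points and $\xi$ in place of one point of $(p,q)$. This adds two alternating increments.

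For (ii), the jump spoils at most one increment. Deleting one term of an alternating sequence costs at most two sign changes. ∎

Let $\mathcal S$ be the space of $C^{2m-1}$ splines of degree at most $2m$ on $\Pi$. Let $\mathcal S_k$ be the larger space in which only $C^{2m-2}$ is required at the interior node $t_k$. Put $\epsilon=0$ for $\mathcal S$ and $\epsilon=1$ for $\mathcal S_k$. The measure $y^{(2m)}$ consists of $n$ cell values and $\epsilon$ atoms.

**Lemma 5.** *Let $y\ne0$ lie in $\mathcal S$ or $\mathcal S_k$. Suppose that it vanishes to orders at least $\alpha,\beta$ at the ends and at all but $\nu$ interior nodes, where $\nu+\epsilon<\alpha,\beta<2m$. Then $y$ has finitely many zeros, and*

$$Z+\alpha+\beta\le2m+n-1+\epsilon.\tag{3}$$

*In the situation of Lemma 4(i), the left side may be increased by $2$.*

*Proof.* If the zeros are finite in number, (3) follows from Lemma 4 with $d=2m$.

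Otherwise, take a maximal run of $n'$ cells on none of which $y$ vanishes identically. One end of the run is an interior node. There $y$ vanishes to order $2m$, or to order $2m-1$ if that node is $t_k$, in which case the run contains no atom. Lemma 4 on the run gives

$$2m+\min(\alpha,\beta)+n'-1-\nu\le2m+n'-1+\epsilon,$$

contrary to the hypothesis. ∎

We call $y$ *saturated* if its known zeros already give equality in (3). A saturated $y$ has no other zeros and changes sign at each interior zero, and the orders $\alpha,\beta$ are exact. The cell values and the atom of $y^{(2m)}$ are nonzero and alternate, beginning with $(-1)^\alpha\operatorname{sgn}y(a^+)$.

### B.2 The Null Spline

Let $\sigma=(-1)^k$ on $I_k$.

**Lemma 6.** *On any mesh there is a unique $F=F_\Pi\in\mathcal S$ that vanishes on $\Pi$, vanishes to order $m$ at both ends, and has $F^{(m)}(a)=1$. It depends smoothly on the nodes, and*

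$$\operatorname{sgn}F=\sigma,\qquad\operatorname{sgn}F^{(2m)}=(-1)^m\sigma,\qquad\|F^{(m)}\|=|F^{(m)}(b)|=1.$$

*Proof.* The space $\mathcal S$ has dimension $2m+n$, and there are $2m+n-1$ homogeneous conditions. Every nonzero solution is saturated. This gives existence, uniqueness and the signs. The truncated power coefficients of $F$ solve a nonsingular linear system, so they are smooth in the nodes.

The left side of

$$\sum_{j=0}^{2m}(-1)^{m+j}F^{(j)}F^{(2m-j)}=1\tag{4}$$

has derivative $2(-1)^mFF^{(2m+1)}=0$ on each cell. It is continuous because $F(t_k)=0$, and at the ends it equals $(F^{(m)})^2$. This proves (4) and $|F^{(m)}(b)|=1$.

Let $B_1,\dots,B_N$ be the B-spline basis of degree $m-1$ on $\Pi$. Put $D(y)=\det[B_i(y_j)]$ and $D_0=\int D$, where all multiple integrals are over increasing tuples in $[a,b]$. By (T4) and linear independence, $D_0>0$. Define

$$G(t)=\frac1{D_0}\int D(y)\,(-1)^{\#\{j:\,y_j<t\}}\,dy.$$

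Then $|G|\le1$ and $G(a)=1$. The sign in the integrand equals $1+2\sum_j(-1)^j\mathbf 1_{y_j<t}$. Differentiating, and moving the column containing $t$ to the front, gives

$$G'(t)=-\frac2{D_0}\int D(t,y_1,\dots,y_{N-1})\,dy\in\operatorname{span}\{B_i\}.$$

Merging $t$ and $y$ into one increasing tuple $s_0<\dots<s_N$ gives

$$D_0\int_a^bB_iG=\int\sum_{j=0}^N(-1)^jB_i(s_j)\,D(s_0,\dots,\widehat{s_j},\dots,s_N)\,ds=0,$$

because the integrand is a determinant with a repeated row.

So $G$ is orthogonal to each $(t_k-t)_+^{m-1}$ and to all polynomials of degree less than $m$. Its $m$-fold integral from $a$ therefore has all the defining properties of $F$. Hence $F^{(m)}=G$. ∎

We record three consequences.

**Reflection.** Since $|F^{(m)}(b)|=1$, reflecting the mesh reflects $F$, up to sign.

**Short end cells.** As $\delta\downarrow0$, the splines $F_{\Pi\cup\{b+\delta\}}$ tend to $F_\Pi$ on $[a,b]$, with all cellwise derivatives. Indeed, their restrictions are bounded in the finite-dimensional space $\mathcal S$, and their $j$-th derivatives at $b$ are $O(\delta^{m-j})$ for $j<m$. So every limit point is $F_\Pi$. The same holds at $a$, up to sign.

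**Moving a node.** Put $\psi_k=\partial F/\partial t_k$ for $1\le k\le n$.

For $k<n$, the function $\psi_k\in\mathcal S_k$ vanishes to order $m+1$ at both ends and at all nodes except $t_k$, where $\psi_k(t_k)=-F'(t_k)$. Differentiating the truncated power expansion shows that the atom of $\psi_k^{(2m)}$ is

$$F^{(2m)}(t_k^-)-F^{(2m)}(t_k^+),\quad\text{which has the sign of }F^{(2m)}(t_k^-).\tag{5}$$

The function $\psi_n\in\mathcal S$ vanishes at all nodes, to order $m+1$ at $a$ and to order $m-1$ at $b$. Also $\psi_n^{(m-1)}(b)=-F^{(m)}(b)$.

Thus every $\psi_k$ is nonzero and saturated. In particular, $F'(t_k)\ne0$ at interior nodes. Since $\psi_k/F\to+\infty$ as $t\uparrow t_k$, saturation gives

$$\psi_k/F>0\quad\text{and}\quad\psi_k^{(2m)}/F^{(2m)}<0\quad\text{on the cells to the left of }t_k.\tag{6}$$

**Lemma 7.** *Let $w=(2(2m+1)E_{2m+1})^{-1/2}$, so that $1/w\le\sqrt{2m+1}\,\pi^{-m}$. If $\tau\le1$, then $\|F\|\le wE_{2m}$ and $|F^{(2m)}|\ge w$. For the mesh $\{-p,\dots,q\}\subset\mathbb Z$, we have $(-1)^pF\to w\phi$ on each fixed cell, with all derivatives, as $p,q\to\infty$.*

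*Proof.* By (6) and reflection, moving nodes away from a point $t$ increases $|F(t)|$ and decreases $|F^{(2m)}(t)|$. Appending a cell has the same effect, since it can be grown from a short one. It therefore suffices to prove the last assertion.

On a fixed cell, $|F|$ increases with $p$ and $q$. It stays bounded, because $|F^{(m)}|\le1$ and $F$ has $m$ zeros nearby. So the polynomial pieces of $(-1)^pF$ converge to those of a $C^{2m-1}$ spline $\Phi$.

Translating the mesh shows that $\Phi(t+1)=-\Phi(t)$. Hence $\Phi=w'\phi$ for some $w'\ge0$. Pass to the limit in (4), integrate over $[0,1]$, and integrate each term by parts. This gives

$$1=(2m+1)w'^2\int_0^1\phi=2(2m+1)E_{2m+1}\,w'^2.$$

So $w'=w$. ∎

**Lemma 8.** *If $e$ is admissible, $\tau\le1$ and $0\le r\le m$, then*

$$\|e^{(r)}\|\le w^{-1}\|e^{(2m)}\|\,\sup_{\Pi'}\|F_{\Pi'}^{(r)}\|,$$

*where the supremum is over all meshes with gaps at most $1$.*

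*Proof.* Fix $\xi\in(a,b)\setminus\Pi$. Let $u$ be $(\xi-t)_+^{2m-1-r}/(2m-1-r)!$ minus its complete spline interpolant of degree $2m-1$. Integrating by parts $2m$ times gives

$$e^{(r)}(\xi)=\pm\int_a^bu\,e^{(2m)}\qquad\text{for all admissible }e.\tag{7}$$

The terms at interior nodes vanish because $u=e=0$ there. Those at the ends vanish because both functions have zeros of order $m$.

If $u$ vanishes on an interval, then it vanishes from there to the end of $[a,b]$ that lies away from $\xi$. Indeed, on the next cell it is a multiple of $(t-t_k)^{2m-1}$ with a second zero. Also, $u$ cannot vanish on a piece adjacent to $\xi$. If it did, then on the other side of $\xi$ it would be a nonzero multiple of a power of $t-\xi$, which does not vanish at the next node.

So $u$ is supported on a run of $n'$ cells. It has finitely many zeros there, and zeros of order at least $m$ at both ends of the run.

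Suppose that $\sigma u$ has $p$ sign changes. Then $Z\ge n'-1+p$ on the run. Apply Lemma 4 with $d=2m-1$.

- If $r=0$, then $u^{(2m-1)}$ has $n'+1$ constant pieces, so $n'+p\le n'$.
- If $r\ge1$, it has $n'$ constant pieces, and part (ii) gives $n'+p-2\le n'-1$.

Thus $p\le1$.

If $p=0$, put $\Pi'=\Pi$. If $\sigma u$ changes sign at $z\notin\Pi$, put $\Pi'=\Pi\cup\{z\}$. In both cases $F_{\Pi'}$ is admissible for $\Pi$, and $uF_{\Pi'}^{(2m)}$ has one sign. By (7) and Lemma 7,

$$w\int|u|\le|F_{\Pi'}^{(r)}(\xi)|.$$

If $z$ is a node, use $\Pi'=\Pi\cup\{z+\delta\}$ and let $\delta\downarrow0$. On the two cells adjacent to $(z,z+\delta)$, the function $F_{\Pi'}^{(m)}$ is a polynomial bounded by $1$, so $F_{\Pi'}^{(2m-1)}$ stays bounded. Hence $\int_z^{z+\delta}|F_{\Pi'}^{(2m)}|$ stays bounded. Since $u(z)=0$, the short cell contributes $o(1)$ to (7), and the last display holds up to $o(1)$. The lemma now follows from (7). ∎

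### B.3 Extrema of the Derivatives

For an interior node $t_k$, let $\Theta_k=F_{\Pi\setminus\{t_k\}}$, and put

$$\mu_k=-\frac{F'(t_k)}{\Theta_k(t_k)}>0,\qquad N_k=\mu_k(\Theta_k-F),\qquad\rho_k=N_k/F.$$

Then $N_k\in\mathcal S$ agrees with $\psi_k$ on $\Pi$. It vanishes to orders $m+1$ at $a$ and $m$ at $b$. By Lemma 6, $\|N_k^{(m)}\|\le2\mu_k$.

**Lemma 9.** *(a) The ratio $\rho_k$ increases from $0$ to $+\infty$ on $(a,t_k)$, and from $-\infty$ to $-2\mu_k$ on $(t_k,b)$.*

*(b) Let $1\le r\le m-2$, let $F^{(r)}(\xi)\ne0$, and put $\Lambda y=y^{(r)}(\xi)/F^{(r)}(\xi)$. Suppose that $\Lambda N_p>0$ for some $p$. Then $\Lambda\psi_k>\Lambda N_k$ for all interior $k$, and $\Lambda\psi_k>0$ for $p\le k\le n$.*

*Proof.* (a) The ratio is continuous away from $t_k$. Its limits follow from $N_k(t_k)=-F'(t_k)$ and from the fact that $\Theta_k/F$ tends to $1$ at $a$ and to $-1$ at $b$. By (3), each $N_k-\lambda F$ has at most one zero off the nodes. So all but finitely many values are taken at most once by $\rho_k$, which forces monotonicity.

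(b) It suffices to show that $\Lambda Y>0$ in three cases:

1. $Y=N_k$ with $p<k<n$;
2. $Y=\psi_n$, where we set $k=n$;
3. $Y=\psi_k-N_k$ with $1\le k<n$.

In each case $Y,N_p,F$ are linearly independent. Choose a nonzero combination

$$y=\gamma Y-\lambda N_p-\kappa F,\qquad\gamma\ge0,\qquad y^{(r)}(\xi)=y^{(r+1)}(\xi)=0.$$

With the gain from Lemma 4(i), the left side of (3) is at least $(n-3)+2m+2$, $(n-2)+(2m-1)+2$ and $(n-2)+2m+2$ in the three cases. So $y$ is saturated, and hence $\gamma,\lambda,\kappa$ are all nonzero.

On the cells to the left of $t_p$, the ratio $y/F$ has constant sign. This sign is $-\operatorname{sgn}\kappa$ near $a$ and $-\operatorname{sgn}\lambda$ near $t_p$. Thus $\kappa$ and $\lambda$ have the same sign.

In cases 1 and 2, $y/F$ has the sign of $\lambda$ between $t_p$ and $t_k$, and it tends to $+\infty$ as $t\uparrow t_k$. So $\lambda>0$.

In case 3, saturation shows that $y^{(2m)}$ has the sign of $-\kappa F^{(2m)}$ on the cells to the left of $t_k$. Its atom therefore has the sign of $\kappa F^{(2m)}(t_k^-)$. By (5), $\kappa>0$.

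In all cases $\gamma\Lambda Y=\lambda\Lambda N_p+\kappa>0$. ∎

The next lemma shows that one additional zero makes a function small on a long interval. From here on, $C$ denotes absolute constants.

**Lemma 10.** *Let $m\ge4$ and $\tau\le1$. Let $z\in W_\infty^{m-1}(\mathbb R)$ vanish outside $[a,b]$, on $\Pi$, and at a point $s\in(a,b)\setminus\Pi$. If $\|z\|\le1$ and $\|z^{(m-1)}\|\le m^2\pi^m$, then*

$$|z(t)|\le C\,\frac{\log^2m}m\,|t-s|.$$

*Proof.* Put $q=m-2$ and

$$y(t)=\frac{z(t)}{t-s}=\int_0^1z'(s+\theta(t-s))\,d\theta.$$

Then $\|y^{(j)}\|\le\|z^{(j+1)}\|/(j+1)$ and $(t-s)y^{(q)}=z^{(q)}-qy^{(q-1)}$. With (T1), these give $\|y^{(q)}\|_2\le Cm^2\pi^q$.

Let $\Omega=\pi m^{4/q}$ and $\delta=\Omega^2-\pi^2$, so that $\delta\asymp(\log m)/m$. The unitary Fourier transform of $y$ satisfies

$$\int_{|\omega|>\Omega}\omega^2|\hat y|^2\le\Omega^{2-2q}\|y^{(q)}\|_2^2\le Cm^{-4}.$$

Since $y$ vanishes on $\Pi$, Wirtinger's inequality on each cell gives $\int(\omega^2-\pi^2)|\hat y|^2\ge0$. Hence

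$$\int\big(|\omega^2-\pi^2|+\delta\big)|\hat y|^2\le2\int(\omega^2-\pi^2)_+|\hat y|^2+\delta\|y\|_2^2\le3\delta\|y\|_2^2+Cm^{-4}.$$

We also have $\int(|\omega^2-\pi^2|+\delta)^{-1}d\omega\le C\log m$ and

$$\|y\|_2^2\le\int\min(\|y\|^2,t^{-2})\,dt=4\|y\|.$$

Fourier inversion and the Cauchy–Schwarz inequality now give $\|y\|^2\le C\log m\,(\delta\|y\|+m^{-4})$. So $\|y\|\le C(\log^2m)/m$. ∎

**Lemma 11.** *There is an absolute $c_0>0$ with the following property. Let $1\le r\le c_0m/\log^2m$ and $\tau\le1$. Suppose that $F^{(r+1)}(\xi)=0$ and $|F^{(r)}(\xi)|\ge wE_{2m-r}$. Then, with $\Lambda$ as in Lemma 9,*

$$\sum_{k=j}^n\Lambda\psi_k>0\qquad\text{whenever }t_j>\xi.$$

*Proof.* It suffices to take any sequence of data $(m,r,\Pi,\xi)$ as in the statement with $r(\log^2m)/m\to0$, and to prove the conclusion for all late terms. All limits below are along this sequence, on which $m\to\infty$.

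Let $v=\pm F/(wE_{2m})$, extended by zero, with the sign chosen so that $v^{(r)}(\xi)>0$. By Lemmas 6 and 7 and the hypothesis,

$$\|v\|\le1,\qquad\|v^{(m)}\|=\frac1{wE_{2m}}\le\sqrt{2m+1}\,\pi^m,\qquad v^{(r)}(\xi)\ge(1-o(1))\pi^r.$$

By (T1), for late terms and $q\in\{m-1,m\}$,

$$\|y\|\le A,\quad\|y^{(q)}\|\le m^4\pi^mA\quad\Longrightarrow\quad\|y^{(j)}\|\le3\pi^jA\quad(j\le r+1).\tag{8}$$

Let $\Omega=\pi m^{2/m}$. By (T2), there is a function $V$ of type at most $\Omega$ with $\|v-V\|\le1/m$. By (T3) and (8),

$$\|V^{(j)}\|\le(1+o(1))\pi^j,\qquad\|(v-V)^{(j)}\|\le3\pi^j/m\qquad(j\le r+1).$$

In particular, $v^{(r)}(\xi)$ and $V^{(r)}(\xi)$ both equal $(1+o(1))\pi^r$.

*Step 1. For each fixed $L\ge4$ there are eventually points $s_\pm\in\xi\pm[Lr,3Lr]$ with $|v(s_\pm)|\ge\frac12$.*

Let $X_r$ be a sum of $r$ independent variables, each equal to $i+\frac12$ with probability $\pi^{-2}(i+\frac12)^{-2}$. Iterating the formula in (T3) gives

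$$|V^{(r)}(\xi)|\le\Omega^r\,\mathbb E|V(\xi+\pi X_r/\Omega)|.$$

Hence $\mathbb E|v(\xi+\pi X_r/\Omega)|\to1$.

The summands have characteristic function $1-|\theta|/\pi$ near $0$, so $X_r/r$ tends to a Cauchy law as $r\to\infty$. For each fixed $r$, every point of $r/2+\mathbb Z$ has positive probability. So the probability that $\pm X_r\in[\frac32Lr,\frac52Lr]$ has a positive lower bound depending only on $L$. Since $|v|\le1$ and $\Omega\to\pi$, the claim follows.

Write $d_k=t_k-\xi$. The points $s_\pm$ lie in $(a,b)\setminus\Pi$, so every node with $0<d_k\le2r$ is interior. Steps 2 and 3 hold uniformly over these nodes.

*Step 2. The function $Q_k=F/(t_k-t)$ satisfies*

$$\Lambda Q_k=J(d_k)+o(1/r),\qquad J(d)=\frac rd\int_0^1(1-\theta)^{r-1}(1-\cos\pi\theta d)\,d\theta.\tag{9}$$

By (T3), the functions $\pi^{1-r}V^{(r-1)}(\xi+t)$ form a normal family. Each limit has type at most $\pi$, is bounded by $1$ on $\mathbb R$, and has derivative $\pi$ at $0$. By the equality case in (T3), it is $\sin\pi t$. Therefore

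$$F^{(r+1)}(\xi+t)/F^{(r)}(\xi)\to-\pi\sin\pi t$$

locally uniformly, and these functions are uniformly bounded on $\mathbb R$.

From $Q_k(t)=-\int_0^1F'(t+\theta(t_k-t))\,d\theta$ we get

$$Q_k^{(r)}(\xi)=-\int_0^1(1-\theta)^rF^{(r+1)}(\xi+\theta d_k)\,d\theta.$$

Substitute $\theta=u/r$ in the error term and use dominated convergence with $\exp(-u)$. This gives

$$\Lambda Q_k=\pi\int_0^1(1-\theta)^r\sin(\pi\theta d_k)\,d\theta+o(1/r).$$

An integration by parts yields (9).

*Step 3. We have $\Lambda N_k=\Lambda Q_k+o(1/r)$.*

Fix $L\ge4$ and put $W=Lr$. Then $W(\log^2m)/m\to0$ and $|s_\pm-t_k|\ge W/2$. Define

$$R=\rho_k-\frac1{t_k-t},\qquad z=vR=\pm\frac{N_k-Q_k}{wE_{2m}},\qquad A=\max(\|z\|,1/W),$$

with $z=0$ outside $[a,b]$. The function $z$ vanishes on all of $\Pi$, since $N_k(t_k)=Q_k(t_k)=-F'(t_k)$.

We first bound $z^{(m-1)}$. Since $|R(s_+)|\le2A$, Lemma 9(a) gives $2\mu_k\le|\rho_k(s_+)|\le4A$. So, for late terms,

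$$\|(v\rho_k)^{(m)}\|\le4A\sqrt{2m+1}\,\pi^m\le m\pi^mA,\qquad\|v\rho_k\|\le A+\|v'\|\le mA.$$

The $(m-1)$-th derivative of $v/(t_k-t)$ is at most $\|v^{(m)}\|/m\le m\pi^mA$. With (T1), we obtain $\|z^{(m-1)}\|\le3m\pi^mA$.

Lemma 10 therefore applies to $(z-R(s_+)v)/(3A)$, whose additional zero is $s_+$. It gives

$$z=R(s_+)v+o(A)\qquad\text{on }[s_-,s_+].$$

In particular, $R(s_-)=R(s_+)+o(A)$. The signs in Lemma 9(a) give $R(s_+)\le2/W$ and $R(s_-)\ge-2/W$. Hence $|R(s_\pm)|\le2/W+o(A)$, and $|z|\le2/W+o(A)$ on $[s_-,s_+]$.

On the rest of $[a,b]$, monotonicity gives $|\rho_k|\le\max|\rho_k(s_\pm)|\le4/W+o(A)$. So $|z|\le6/W+o(A)$ there.

It follows that $A\le7/W$ eventually. By (8), $\|z^{(r)}\|\le21\pi^r/(Lr)$. Since $L$ is arbitrary, Step 3 is proved.

*Step 4. Summation.*

Suppose that $0<d_k\le2r$ and $t_{k+1}-t_{k-1}\le1$. Then Lemma 10 applies to $v$ on the mesh $\Pi\setminus\{t_k\}$ with $s=t_k$. It gives $v(s_+)=o(1)$, contrary to Step 1 with $L=4$. So, for late terms, at most $2r$ nodes have $0<d_k<r$. Since $J(d)\ge0$ for $d>0$, each of them has $\Lambda N_k\ge-o(1/r)$.

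At least $r$ nodes have $r\le d_k\le2r$, because the gaps are at most $1$. The second mean value theorem gives

$$\Big|\int_0^1(1-\theta)^{r-1}\cos(\pi\theta d)\,d\theta\Big|\le\frac1{\pi d}.$$

So these nodes have $J(d_k)\ge(1-1/\pi)/(2r)$, and eventually $\Lambda N_k\ge1/(4r)$.

By Lemma 9(b), $\Lambda\psi_k>0$ whenever $d_k\ge r$, and $\Lambda\psi_k>\Lambda N_k$ for all interior $k$. The required sum is therefore positive if $d_j\ge r$. If $0<d_j<r$, it is at least $\frac14-o(1)$. ∎

### B.4 Proof of Theorem 2

**Part (b).** The cutoff applied to $\phi$ on the mesh $\mathbb Z$ gives $C_{m,r}\ge E_{2m-r}$.

For the upper bound, extend $F/w$ by zero. By Lemmas 6 and 7, its norm is at most $\frac4\pi\pi^{-2m}$, and the norm of its $m$-th derivative is at most $\sqrt{2m+1}\,\pi^{-m}$. By (T1),

$$\|F^{(r)}\|/w\le2(2m+1)^{r/2m}\pi^{r-2m}\le2(2m+1)^{r/2m}E_{2m-r}.$$

Lemma 8 completes the proof.

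**Part (a).** By Lemma 8, it suffices to show that $\|F^{(r)}\|\le wE_{2m-r}$ whenever $\tau\le1$. For $r=0$ this is Lemma 7. Let $r\ge1$, and decrease $c_0$ so that $r\le m-3$.

We first show that the critical points of $F^{(r)}$ can be followed as the mesh changes. By Rolle's theorem, $F^{(r+1)}$ has at least $n+r$ sign changes in $(a,b)$. Since $F$ is saturated, the proof of Lemma 4 excludes further sign changes, and Lemma 4(i) excludes multiple zeros. So its zeros $\xi_1<\dots<\xi_{n+r}$ in $(a,b)$ are $C^1$ functions of the nodes.

Rolle's theorem also gives at least $j$ of these zeros in $(a,t_j)$ and at least $n-j$ in $(t_j,b)$. Hence

$$t_{i-r-1}<\xi_i<t_i,\tag{10}$$

each inequality holding when its index is in range.

Now suppose that $\|F_\Pi^{(r)}\|>wE_{2m-r}+\delta$ for some $\delta>0$ and some $\Pi$ with $\tau\le1$. Append $N$ sufficiently short cells at each end. Since $F_\Pi^{(r)}$ vanishes at $a$ and $b$, the new null spline has a critical point $\xi_i\in(a,b)$ of its $r$-th derivative with

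$$|F^{(r)}(\xi_i)|>wE_{2m-r}+\delta.\tag{11}$$

Lengthen all cells linearly to length $1$, and follow $\xi_i$. The critical value depends only on the cell lengths. Because $F^{(r+1)}(\xi_i)=0$, we have

$$\frac{\partial}{\partial\tau_{j-1}}\log|F^{(r)}(\xi_i)|=\sum_{k\ge j}\Lambda\psi_k.$$

While (11) holds, Lemma 11 makes this positive for $t_j>\xi_i$. Reflection gives the same for the remaining cells. So the critical value does not decrease in modulus, and (11) holds throughout.

We end with a mesh of unit spacing on which (11) holds. By (10), the point $\xi_i$ is at distance at least $N-r$ from both ends. As $N\to\infty$, this contradicts the convergence to $w\phi$ in Lemma 7.

**Part (c).** Take $x=t_+^{2m}$ and $o=0$ on the mesh $\{-1,0,\delta,\dots,(m-1)\delta,1\}$, with the complete condition. If $C_{m,r}$ were finite, the errors would be bounded in $W^r_\infty$, by (2) for the orders $0$ and $r$. A subsequence would then converge in $C^m$ as $\delta\downarrow0$.

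The limit has zeros of order $m$ at $-1$, $0$ and $1$. It is a polynomial of degree less than $2m$ on $[-1,0]$, and a monic polynomial of degree $2m$ on $[0,1]$. So it equals $0$ on the first interval and $t^m(t-1)^m$ on the second. This function is not in $C^m$, a contradiction. ∎

## C Proof for the Cubic Case

By the reductions of Appx. B, let $e$ be admissible with $m=2$, $\tau=1$ and $\|e^{(4)}\|\le1$. Put $M=\sqrt3/12$. Write a cell as $[0,h]$, and let $p=e'(0)$ and $q=e'(h)$. Integration by parts gives

$$e''(0)=-\frac{4p+2q}h+J_0,\qquad e''(h)=\frac{2p+4q}h+J_1,\tag{12}$$

where

$$J_0=h^{-2}\int_0^hs(h-s)^2e^{(4)}(s)\,ds,\qquad J_1=h^{-2}\int_0^hs^2(h-s)e^{(4)}(s)\,ds.$$

Both are at most $h^2/12$ in modulus.

**Lemma 12.** *At every node, $|e''|+2\sqrt3\,|e'|\le M$.*

*Proof.* We show, from right to left, that for each $k<n$ there is $\kappa\ge2\sqrt3$ with $|e''(t_k)+\kappa e'(t_k)|\le M$. On the last cell $q=0$, and $\kappa=4/h$ works.

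Suppose that $\eta=e''(h)+\kappa q$ satisfies $|\eta|\le M$, with $\kappa\ge2\sqrt3$. Put $\theta=2/(4+\kappa h)$, so that $\theta\le1/(2+\sqrt3h)$. Eliminating $q$ from (12) gives

$$e''(0)+\frac{4-2\theta}h\,p=J_0+\theta J_1-\theta\eta.$$

Since $h\le1$,

$$\frac{4-2\theta}h\ge\frac{6+4\sqrt3h}{h(2+\sqrt3h)}\ge2\sqrt3,\qquad\frac{1+\theta}{1-\theta}\,h^2\le\frac{3h^2+\sqrt3h^3}{1+\sqrt3h}\le\sqrt3.$$

The second inequality gives $(1+\theta)h^2/12+\theta M\le M$, which completes the induction.

By reflection, for each $k>0$ there is $\kappa'\ge2\sqrt3$ with $|e''(t_k)-\kappa'e'(t_k)|\le M$. At an interior node, one of the two bounds has terms of equal sign, and the claim follows. At $a$ and $b$ we have $e'=0$, so one bound suffices. ∎

**Proof of Theorem 3.**

*Second derivative.* By Lemma 12, we need only consider a maximum $P$ of $|e''|$ at an interior point $\xi$ of a cell. By symmetry, assume $e''(\xi)=-P$ and $\xi\le h/2$. Then $e'''(\xi)=0$, so $-e''(s)\ge P-(s-\xi)^2/2$ on the cell. Since $p=-h^{-1}\int_0^h(h-s)e''(s)\,ds$, Lemma 12 gives

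$$M\ge-e''(0)+2\sqrt3\,p\ge(1+\sqrt3h)P-T(\xi),$$

where

$$T(\xi)=(1+\sqrt3h)\frac{\xi^2}2+\sqrt3\Big(\frac{h^3}{12}-\frac{\xi h^2}3\Big).$$

The function $T$ is convex, with $T(0)=\sqrt3h^3/12$ and $T(h/2)=h^2/8+\sqrt3h^3/24$. Both values are at most $h/4=\sqrt3hM$. Hence $P\le M$.

*Third derivative.* Put $D=e''(h)-e''(0)$ and $\eta=D+2\sqrt3(p+q)$. By Lemma 12, $|\eta|\le2M$. By (12),

$$D=\frac{\sqrt3\,\eta+h(J_1-J_0)}{\sqrt3+h}.$$

Insert this into $e'''(\xi)=D/h+\int_0^h(s/h-\mathbf 1_{s>\xi})e^{(4)}(s)\,ds$. We obtain

$$e'''(\xi)=\frac{\sqrt3\,\eta}{h(\sqrt3+h)}+\int_0^h\big(G(s/h)-\mathbf 1_{s>\xi}\big)e^{(4)}(s)\,ds,\tag{13}$$

where $G(\theta)=\theta+\frac h{\sqrt3+h}\,\theta(1-\theta)(2\theta-1)$.

The function $G$ increases from $0$ to $1$ and has mean $\frac12$. So the $L_1$ norm of the kernel in (13) is convex in $\xi$, and it equals $h/2$ at $\xi=0$ and $\xi=h$. Therefore

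$$|e'''(\xi)|\le\frac1{2h(\sqrt3+h)}+\frac h2.$$

*Sharpness.* Let $U$ be the $C^2$ cubic spline on $[0,\infty)$ that vanishes at the integers and satisfies $U'(0)=1$ and $U(t+1)=(\sqrt3-2)U(t)$. Formula (12) confirms that it is $C^2$ and gives $U''(0)=-2\sqrt3$. For real $p$, the function $Y_p=\phi+(p-\frac1{24})U$ satisfies

$$|Y_p^{(4)}|=1,\qquad Y_p'(0)=p,\qquad Y_p''(0)=M-2\sqrt3\,p.$$

The even extension of $Y_0$ is $C^2$ and has second derivative $M$ at $0$.

For the third derivative, fix $h\in(0,1]$. On $[0,h]$, choose $e$ with $e^{(4)}=1$, $e(0)=e(h)=0$ and

$$e''(0)-2\sqrt3\,p=-M,\qquad e''(h)+2\sqrt3\,q=M.$$

By (12), this is a strictly diagonally dominant system for $p$ and $q$, so it is solvable. Continue $e$ by $-Y_p(-t)$ on the left and by $Y_q(t-h)$ on the right. The result is $C^2$ and has $\eta=2M$, so (13) attains the bound as $\xi\uparrow h$.

The cutoff turns both examples into admissible functions, with arbitrarily small loss in the constants. ∎
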